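\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed}
\usepackage[numbers]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\N{\mathcal{N}}
\def\Hyp{\mathbf{H}}
\def\pow{\mathrm{pow}}
\def\med{\mathrm{med}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Completeness of the Second Moment Method\\ with applications to the Detection of Mixture Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to prove that a mixture cannot be detected is to bound a $\chi^2$ divergence, that is, the second moment of a likelihood ratio. A large second moment proves nothing by itself, so matching tests have been built one problem at a time. This paper proves a general converse. For every set of alternative means, in every dimension, the best second moment bound determines the number of Gaussian samples needed for detection up to an absolute constant. The constant tends to two as the level of the test tends to zero, and two is optimal. For every mixing distribution, a reweighted second moment lies between the KL divergence at $m$ samples and the KL divergence at $2m$ samples. As a consequence we determine, up to absolute constants, the sample complexity of the best fixed sample size strategy for detecting an arbitrary Gaussian location mixture, even when the mean and variance under the null are unknown. The converse extends to coins and to all discrete models with bounded likelihood ratios. Each such testing problem has the same sample complexity, up to constants, as the Gaussian problem with the same inner products.
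\end{abstract}

\section{Introduction}

Suppose a bag holds infinitely many distributions and we want to know whether they are all alike. We draw $N$ of them and sample each one $m$ times. Jamieson, Haas and Recht \cite{jhr} met this question in their work on the most biased coin problem. They treated mixtures of two one-dimensional components, and found that detection can be quadratically harder when the parameters are unknown. Their bounds for fixed $m$ follow a recipe used throughout statistics: pick an unfavorable pair of hypotheses, then apply $KL\le\log(1+\chi^2)$. This paper asks how much that recipe can lose, for any mixture and in any dimension.

The difficulty is already present when $N=1$.
\begin{problem}\label{prob:one}
Let $\nu$ be a probability distribution on $\R^d$.
\begin{align*}
\Hyp_0&:\ X_1,\dots,X_m\sim\N(0,I),\\
\Hyp_1&:\ \mu\sim\nu,\quad X_1,\dots,X_m\sim\N(\mu,I).
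\end{align*}
\end{problem}
Here $1+\chi^2=\E\,e^{m\ip{\mu}{\mu'}}$ for independent $\mu,\mu'\sim\nu$. This expression involves only the law of one scalar, the overlap $\ip{\mu}{\mu'}$, which explains its popularity. It can also be enormous when detection is impossible, either because of rare values of $\mu$ or because of rare values of the noise. The first cause is removed by modifying $\nu$. The second is usually handled by a truncation of the likelihood ratio designed for the problem at hand.

We show that the second cause is never worth more than a doubling of $m$. If $KL_m$ is the divergence of $\Hyp_1$ from $\Hyp_0$, then for all $d$, $m$ and $\nu$,
\begin{align}\label{eq:headline}
KL_m\ \le\ \inf_{\pi}\Big\{\log \E_{\mu,\mu'\sim\pi}\,e^{m\ip{\mu}{\mu'}}+2\,KL(\nu\|\pi)\Big\}\ \le\ KL_{2m}.
\end{align}
The left inequality is the familiar recipe with a reweighted prior. The right inequality is its converse. Our contributions are as follows.

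\begin{itemize}
\item We prove that the second moment method is complete for Gaussian detection (Theorem~\ref{thm:main}). If the second moment at $m$ samples is large for every prior on a set of alternatives, then an explicit test detects all of them from $(2+\eta)m$ samples. If a mixture is contiguous to the null at $(2+\eta)m$ samples, then conditioning the prior alone bounds the second moment at $m$ samples. The constant two is optimal.

\item We determine the sample complexity of the fixed sample size strategy of \cite{jhr} for every Gaussian location mixture (Corollary~\ref{cor:total}). When the mean and variance are unknown, the bound from the single least favorable null is tight, with constants that do not depend on the dimension.

\item We prove the converse for coins and other discrete distributions whose likelihood ratios are at most $B$ (Theorem~\ref{thm:coins}). For testing one distribution against any set of such alternatives, the second moment bound is tight up to a factor $O(B)$, and this order is optimal.
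\end{itemize}

\subsection{Motivation and Related Work}

The second moment method underlies the minimax theory of signal detection \cite{ingster,baraud}, as well as lower bounds for distribution testing \cite{paninski} and for finding hidden combinatorial structures \cite{maze,abdl}. It has been matched by tests for many particular geometries, including ellipsoids, sparse vectors and convex cones \cite{ingster,baraud,wwg}. In several spiked matrix and tensor models it misses the true signal strength by a factor of $\sqrt2$, and closing that gap required conditioning on the noise \cite{banks,pwb}. A factor of $\sqrt2$ in the signal is a factor of two in $m$. Our result says that these examples are as bad as any example can be. We know of no earlier result that bounds the loss of the method by an absolute constant for arbitrary alternatives.

Among results on mixtures, Cai and Wu \cite{caiwu} find the detection boundary for general sparse mixtures against a known null. Two-component mixtures with unknown parameters are treated in \cite{laurent,verzelen}. Comparisons between divergences of Gaussian mixtures appear in \cite{jpw,junggao}. They keep the noise level fixed and require the mixing distributions to be bounded or light tailed. We change the noise level by a constant and need no assumption on $\nu$.

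Two earlier results point toward a converse. Shamov \cite{shamov} shows that if a random shift of an infinite-dimensional Gaussian is absolutely continuous, then the overlap has finite polynomial moments after a change of prior. Our converse is an exponential moment statement of this kind, with the optimal exponent. For linear codes, the inequalities of \cite{samorodnitsky,hss} bound the weight enumerator, which is a second moment, in terms of entropy on an erasure channel.

Our proofs combine two known tools. One is the first-order condition for a measure of minimal energy, as in classical potential theory. The other is reverse hypercontractivity \cite{borell,mos}. The idea of smoothing a test and applying reverse hypercontractivity under the alternative was used by Liu, van Handel and Verd\'u \cite{lvv} to prove impossibility results. Here it is applied to the square of an extremal likelihood ratio, and it produces a test.

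\subsection{Preliminaries}

\begin{definition}
For distributions $P,Q$ with densities $p,q$, the \emph{R\'enyi divergence} of order $\beta\neq1$ is $D_\beta(P\|Q)=\frac1{\beta-1}\log\int p^\beta q^{1-\beta}$, and $D_1=KL$. In particular $D_2=\log(1+\chi^2)$.
\end{definition}
These divergences add over products, obey the data processing inequality, and satisfy $D_\beta\uparrow D_1$ as $\beta\uparrow1$ \cite{veh}. We write $TV$ for total variation distance. For $h\ge0$ and $p\ne0$ let $\|h\|_p=(\E h^p)^{1/p}$, and let $\|h\|_0=\exp\E\log h$.

\begin{lemma}[Reverse hypercontractivity]\label{lem:rh}
Let $q<p<1$, $r\ge 0$ and $h\ge0$.
\begin{enumerate}
\item[(a)] \cite{borell} Under the standard Gaussian measure on $\R^d$, let $U_rh(z)=\E\,h(rz+\sqrt{1-r^2}Z)$ with $Z\sim\N(0,I)$. If $r^2\le\frac{1-p}{1-q}$ then $\|U_rh\|_q\ge\|h\|_p$.
\item[(b)] \cite{mos} On a finite product probability space, let $V_rh(x)$ be the mean of $h$ after each coordinate of $x$ is independently resampled with probability $1-r$. If $r\le\frac{1-p}{1-q}$ then $\|V_rh\|_q\ge\|h\|_p$.
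\end{enumerate}
\end{lemma}

\subsection{The Detection Problem Statement}

The sample average is sufficient in Problem~\ref{prob:one}. For any real $t>0$, called the \emph{depth}, we therefore set
\[
P_\mu^t=\N(\mu,I/t),\qquad Q^t=P^t_0,\qquad P_\nu^t=\int P_\mu^t\,\nu(d\mu).
\]
A smaller depth can be simulated from a larger one by adding noise. For a finite measure $\pi$ define
\[
L^t_\pi(x)=\int e^{t\ip{\mu}{x}-t|\mu|^2/2}\,\pi(d\mu),\qquad
S_t(\pi)=\E_{Q^t}(L_\pi^t)^2=\iint e^{t\ip{\mu}{\mu'}}\,\pi(d\mu)\pi(d\mu').
\]
A test has \emph{level} $\delta$ if it rejects with probability at most $\delta$ under the null. Let $\pow_\delta(t,\nu)$ be the largest power of such a test against $P_\nu^t$. For a nonempty set $A\subseteq\R^d$, let $\pow_\delta(t,A)$ be the largest power that one such test guarantees against every $P_\mu^t$ with $\mu\in A$.

The second moment method has three natural forms: one may choose the prior, condition it, or reweight it.
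\begin{definition}
For $\lambda>0$ and $\beta\in(0,1]$ let
\begin{align*}
\Lambda_t(A)&=\inf\{S_t(\pi):\ \pi\text{ a finitely supported distribution on }A\},\\
\varepsilon_t(\nu,\lambda)&=\inf\{\nu(E^c):\ S_t(\nu|_E)\le\lambda\},\\
\Psi_\beta(t,\nu)&=\inf\{\log S_t(\pi)+2D_{\beta/(2-\beta)}(\nu\|\pi):\ \pi\text{ a distribution on }\R^d\},
\end{align*}
where $\nu|_E$ is the unnormalized restriction to a Borel set $E$. The \emph{second moment threshold} of $A$ is $t_\delta(A)=\sup\{t:\Lambda_t(A)\le1/\delta\}$.
\end{definition}
None of these quantities involves an integral over the data. For finite $A$, computing $\Lambda_t(A)$ is a convex quadratic program.

The fixed sample size strategy draws $N$ distributions and samples each $m$ times. It faces the following test.
\begin{problem}\label{prob:bag}
We observe $X_{i,j}\sim\N(\theta+\xi_i,\sigma^2I)$ for $i\le N$ and $j\le m$, independently given the $\xi_i$.
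\begin{align*}
\Hyp_0:\ \xi_1=\dots=\xi_N=0,\qquad\qquad \Hyp_1:\ \xi_1,\dots,\xi_N\overset{iid}{\sim}\nu.
\end{align*}
The parameters are \emph{known} if $\theta=0$ and $\sigma=1$. They are \emph{unknown} if, under both hypotheses, $\theta\in\R^d$ and $\sigma\in(0,1]$ are arbitrary.
\end{problem}
We say that a test has \emph{error} $\delta$ if both of its error probabilities are at most $\delta$. Proofs are deferred to the appendix.

\section{Lower bounds}

This section records what the second moment method proves. The arguments are standard, and we state the bounds in the form that Section~\ref{sec:upper} will match.

\subsection{A single distribution}

\begin{theorem}\label{thm:lower}
For all $A$, $\nu$, $t>0$, $\lambda>0$, $\delta\in(0,1)$ and $\beta\in(0,1]$:
\begin{enumerate}
\item[(a)] $\pow_\delta(t,A)\le\sqrt{\delta\Lambda_t(A)}$;
\item[(b)] $\pow_\delta(t,\nu)\le\varepsilon_t(\nu,\lambda)+\sqrt{\delta\lambda}$;
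\item[(c)] $D_\beta(P_\nu^t\|Q^t)\le\Psi_\beta(t,\nu)$.
\end{enumerate}
\end{theorem}

\subsection{The fixed sample size strategy}

Let $\nu-c$ be the translate of $\nu$ by $-c$, and set
\[
\psi(m)=\Psi_{1/2}(m,\nu),\qquad \psi_*(m)=\inf_{c\in\R^d}\Psi_{1/2}(m,\nu-c).
\]

\begin{corollary}\label{cor:lower}
A test for Problem~\ref{prob:bag} with error $\delta<1/4$ needs $N\ge\log(\frac1{4\delta})/\psi(m)$ if the parameters are known, and $N\ge\log(\frac1{4\delta})/\psi_*(m)$ if they are unknown.
\end{corollary}

\begin{remark}
Take $\nu=(1-\alpha)\delta_0+\alpha\delta_\Delta$ on the line. The choices $\pi=\delta_0$ and $\pi=\nu$ give $\psi(m)\le\min\{-\log(1-\alpha),\,\alpha^2(e^{m\Delta^2}-1)\}$. These correspond to the two terms of \cite[Theorem 2]{jhr}. Next let $\nu$ be any distribution whose support has diameter at most $m^{-1/2}$. Centering at the mean and using $e^y\le1+y+y^2$ for $y\le1$ gives $\psi_*(m)\le m^2\|\mathrm{Cov}(\nu)\|_F^2$. For two components this is $(m\alpha(1-\alpha)\Delta^2)^2$, the quadratic penalty of \cite[Theorem 3]{jhr}.
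\end{remark}

\section{Upper bounds and algorithms}\label{sec:upper}

Each bound above can be matched once the depth is multiplied by a constant. Table~\ref{tab} lists the constants.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
\textbf{Setting}&\textbf{Governing quantity}&\textbf{Factor in depth}\\\hline
Any set of means (Theorem~\ref{thm:main}a)&$\Lambda_t(A)$&$2+\eta$\\\hline
Any mixture, power (Theorem~\ref{thm:main}b)&$\varepsilon_t(\nu,\lambda)$&$2+\eta$\\\hline
Any mixture, KL divergence (Theorem~\ref{thm:main}c)&$\Psi_1(t,\nu)$&$2$\\\hline
$N$ distributions, known $\theta,\sigma$ (Corollary~\ref{cor:known})&$\psi(m)$&$4$\\\hline
$N$ distributions, unknown $\theta,\sigma$ (Theorem~\ref{thm:unknown})&$\psi_*(m)$&$O(1)$\\\hline
Likelihood ratios at most $B$ (Theorem~\ref{thm:coins})&$\Lambda_t(A)$&$O(B)$ in expectation\\\hline
\end{tabular}
\caption{The extra depth that suffices to match the second moment lower bound. No factor depends on the dimension.}
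\label{tab}
\end{table}

\subsection{A converse to the second moment method}

The main result reverses Theorem~\ref{thm:lower} part by part. Part (c) with $\beta=1$ completes \eqref{eq:headline}.

\begin{theorem}[Completeness]\label{thm:main}
Let $s>0$ and $T=2(1+s)t$. For all $A$, $\nu$, $t>0$, $\lambda>0$, $\delta\in(0,1)$ and $\beta\in(0,1]$:
\begin{enumerate}
\item[(a)] $\pow_\delta(T,A)\ge1-(\delta\Lambda_t(A))^{-s}$;
\item[(b)] $\pow_\delta(T,\nu)\ge\varepsilon_t(\nu,\lambda)\,\big(1-(\delta\lambda)^{-s}\big)$;
\item[(c)] $D_\beta\big(P_\nu^{2t/\beta}\,\big\|\,Q^{2t/\beta}\big)\ge\Psi_\beta(t,\nu)$.
\end{enumerate}
\end{theorem}

The idea is as follows. The likelihood ratio $f$ with the smallest second moment has a large mean under every alternative. This does not make $f$ a good statistic, since its mean may come from an event that is almost never observed. With extra depth, however, we can average $f^2$ over noisy copies of the observation. The averaging leaves the null mean unchanged. Under the alternative, reverse hypercontractivity turns a large mean into a large typical value. For compact $A$ the resulting test has a closed form.

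\begin{framed}
\noindent\textbf{Algorithm 1: The midpoint test.}\\
\textbf{Given} a compact set $A$, $\delta\in(0,1)$, $s>0$, and an observation $X$ at depth $T=2(1+s)t$.\\
\textbf{Find} a distribution $\pi$ on $A$ that minimizes $S_t(\pi)$.\\
\textbf{Tilt} the pair $(\mu,\mu')\sim\pi\otimes\pi$ by the density $e^{t\ip{\mu}{\mu'}}/S_t(\pi)$.\\
\textbf{Set} $\bar\pi$ to the law of $\frac{\mu+\mu'}{2(1+s)}$ under the tilted distribution.\\
\textbf{Reject} $\Hyp_0$ if $L^T_{\bar\pi}(X)\ge1/\delta$.
\end{framed}

\begin{corollary}[Minimax detection]\label{cor:threshold}
Let $t_\delta=t_\delta(A)<\infty$ and $\eta\in(0,1)$. Then
\[
\pow_\delta\big((1-\eta)\,t_\delta,\,A\big)\le\delta^{\eta/2}
\qquad\text{and}\qquad
\pow_\delta\big(2(1+\eta)^2\,t_\delta,\,A\big)\ge1-\delta^{\eta^2}.
\]
\end{corollary}

Thus, as $\delta\to0$, the depth needed for any fixed power lies between $(1-o(1))t_\delta$ and $(2+o(1))t_\delta$, uniformly over all sets in all dimensions.

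Now consider distributions $\nu_n$ on $\R^{d_n}$. Say that the \emph{conditional second moment method succeeds at depth $t_n$} if for every $\epsilon>0$ there are sets $E_n$ with $\liminf\nu_n(E_n)\ge1-\epsilon$ and $\limsup S_{t_n}(\nu_n|_{E_n})<\infty$. Say that the mixtures are \emph{contiguous at depth $t_n$} if $Q^{t_n}(G_n)\to0$ implies $P_{\nu_n}^{t_n}(G_n)\to0$ for all events $G_n$.

\begin{corollary}[Contiguity]\label{cor:contig}
If the conditional second moment method succeeds at depth $t_n$, the mixtures are contiguous at depth $t_n$. If they are contiguous at depth $(2+\eta)t_n$ for some $\eta>0$, the method succeeds at depth $t_n$. The latter statement is false with any constant below $2$ in place of $2+\eta$.
\end{corollary}

No optimization is needed when the alternatives are symmetric. The next result covers every orbit of a compact group of orthogonal matrices, such as rank-one spikes or all copies of a fixed graph inside a complete graph. It also covers the symmetric classes of \cite{abdl}.

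\begin{corollary}[Symmetric alternatives]\label{cor:sym}
Let $\nu$ be a distribution on a compact set $A$. Suppose that the law of $\ip{\mu}{\mu'}$ under $\mu'\sim\nu$ is the same for all $\mu\in A$. Then $\Lambda_t(A)=S_t(\nu)$, and
\[
KL(P_\nu^t\|Q^t)\ \le\ \log\E_{\mu,\mu'\sim\nu}\,e^{t\ip{\mu}{\mu'}}\ \le\ KL(P_\nu^{2t}\|Q^{2t}).
\]
\end{corollary}

\begin{remark}
Let $A_n$ consist of the indicator vectors of a family of sets, such as the paths in a graph. A known sufficient condition for hiding a small constant signal is a prior under which the size of the intersection of two independent sets has a bounded exponential moment \cite{maze}. This condition is also necessary. If it fails, then for each $t>0$ we have $\Lambda_t(A_n)\to\infty$ along a subsequence, and Theorem~\ref{thm:main}(a) gives a test with error $\Lambda_t(A_n)^{-1/2}$ at depth $4t$.
\end{remark}

\subsection{Fixed sample strategy for known $\theta,\sigma$}

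Theorem~\ref{thm:main}(c) has no additive error. It therefore remains useful when each distribution carries very little information and many of them must be combined.

\begin{corollary}[Known $\theta,\sigma$]\label{cor:known}
With $4m$ samples from each of $N=\lceil2\log(1/\delta)/\psi(m)\rceil$ distributions, the likelihood ratio test for Problem~\ref{prob:bag} has error $\delta$.
\end{corollary}

\subsection{Fixed sample strategy when $\theta,\sigma$ are unknown}

The lower bound of Corollary~\ref{cor:lower} uses a single null. It is not clear that this should be tight, because the null family is not convex and $d$ may be far too large for $\theta$ to be estimated. We remove $\theta$ by subtracting the sample averages of the distributions in pairs, and show that this loses only constants.

\begin{theorem}[Unknown $\theta,\sigma$]\label{thm:unknown}
There is an absolute constant $C$ with the following property. For all $d$, $\nu$, $m$ and $\delta\le1/3$, Problem~\ref{prob:bag} with unknown parameters has a test with error $\delta$ that takes $Cm$ samples from each of at most $C\lceil1/\psi_*(m)\rceil\log(1/\delta)$ distributions.
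\end{theorem}

When the player chooses $m$, a constant factor in depth is just a constant factor in cost.

\begin{corollary}\label{cor:total}
For every $\nu$, the least total sample size $mN$ at which Problem~\ref{prob:bag} can be solved with error $1/8$ is, up to absolute constant factors,
\[
\min_{m\in\mathbb N}\ m\Big\lceil\frac1{\psi(m)}\Big\rceil\ \text{ for known parameters,}\qquad
\min_{m\in\mathbb N}\ m\Big\lceil\frac1{\psi_*(m)}\Big\rceil\ \text{ for unknown parameters.}
\]
\end{corollary}

\subsection{Coins and other discrete distributions}

\begin{problem}\label{prob:coins}
There are $d$ independent sources on finite alphabets. Under $\Hyp_0$, source $i$ has a known law $q_i$ of full support. Under $\Hyp_1$, it has law $p_{\omega,i}$, where the index $\omega\in\Omega$ is unknown and common to all sources. We assume $p_{\omega,i}\le Bq_i$ for all $\omega$ and $i$.
\end{problem}

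Associate with this problem the set of vectors
\[
A=\{\mu_\omega:\omega\in\Omega\},\qquad \mu_\omega=\Big(\frac{p_{\omega,i}(x)-q_i(x)}{\sqrt{q_i(x)}}\Big)_{i,x}.
\]
For $d$ coins that are fair under the null, $B=2$ covers every set of alternative biases. For $d=1$ the problem is goodness-of-fit testing against an arbitrary class with bounded likelihood ratios.

\begin{theorem}\label{thm:coins}
With $m$ samples from each source, a level $\delta$ test for Problem~\ref{prob:coins} has worst-case power at most $\sqrt{\delta\Lambda_m(A)}$. Conversely, for each $t>0$ there is a level $\delta$ test with worst-case power at least $1-(\delta\Lambda_t(A))^{-1}$. The number of samples it takes from each source is drawn in advance from the $\mathrm{Binomial}(2\lceil64B^2t\rceil,1/B)$ distribution.
\end{theorem}

\begin{corollary}[Universality]\label{cor:univ}
Let $t_*=t_{1/2}(A)$, and let $m_*$ be the least number of samples per source that permits error $1/3$. In both the Gaussian problem with mean set $A$ and Problem~\ref{prob:coins}, $m_*\ge t_*/2$. In the Gaussian problem $m_*\le\lceil16t_*\rceil$, and in Problem~\ref{prob:coins} $m_*\le2\lceil256B^2t_*\rceil$. If $d=1$ in Problem~\ref{prob:coins}, then $m_*=O(Bt_*)$, and the linear dependence on $B$ cannot be improved.
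\end{corollary}

\begin{remark}
The corollary holds even when the sample is much smaller than the alphabet, so that the counts are far from Gaussian. For bounded $B$, the order of the sample complexity depends only on the inner products $\ip{\mu_\omega}{\mu_{\omega'}}$. Upper and lower bounds therefore transfer in both directions between the discrete and Gaussian models.
\end{remark}

\section{Conclusion}

For Gaussian means, and for discrete models with bounded likelihood ratios, the overlaps between pairs of alternatives determine the sample complexity of detection up to constants. The tests that achieve this need not be computationally efficient. Our results also do not locate the threshold of a given problem inside the factor of two. We do not know the optimal constant for coins. Another open question is whether a similar converse holds when the signal lies in the covariance rather than the mean.

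\appendix

\section{Proofs of Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\phi\in[0,1]$ be a test of level $\delta$. For any finite measure $\pi$, Cauchy--Schwarz gives
\[
\int\E_{P_\mu^t}\phi\ \pi(d\mu)=\E_{Q^t}[\phi L_\pi^t]\le\sqrt{\delta S_t(\pi)}.
\]
This proves (a). Taking $\pi=\nu|_E$, and bounding the contribution of $E^c$ by $\nu(E^c)$, proves (b).

For (c), first let $\beta<1$ and $b=\beta/(2-\beta)$. Let $p,q,r$ be the densities of $P_\nu^t,Q^t,P_\pi^t$. By H\"older's inequality,
\[
\int p^br^{1-b}=\int\big(p^\beta q^{1-\beta}\big)^{\frac1{2-\beta}}\Big(\frac{r^2}q\Big)^{\frac{1-\beta}{2-\beta}}
\le\Big(\int p^\beta q^{1-\beta}\Big)^{\frac1{2-\beta}}S_t(\pi)^{\frac{1-\beta}{2-\beta}}.
\]
Since $1-b=2(1-\beta)/(2-\beta)$, taking logarithms gives
\[
D_\beta(P_\nu^t\|Q^t)\le\log S_t(\pi)+2D_b(P_\nu^t\|P_\pi^t)\le\log S_t(\pi)+2D_b(\nu\|\pi).
\]
The case $\beta=1$ follows by letting $\beta\uparrow1$ with $\pi$ fixed. Now take the infimum over $\pi$. \qed

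\subsection{Proof of Corollary~\ref{cor:lower}}

Suppose a test between $P$ and $Q$ has error $\delta$. Data processing gives $\int\sqrt{pq}\le2\sqrt\delta$, so $D_{1/2}(P\|Q)\ge\log\frac1{4\delta}$. Apply this with $\sigma=1$ to $\Hyp_1$ at $\theta=0$ and $\Hyp_0$ at $\theta=c$. By sufficiency, additivity and Theorem~\ref{thm:lower}(c),
\[
\log\tfrac1{4\delta}\le N D_{1/2}(P^m_{\nu-c}\|Q^m)\le N\Psi_{1/2}(m,\nu-c).
\]
Take $c=0$ for known parameters, and the infimum over $c$ otherwise. \qed

\section{Proofs of Upper Bounds}

\subsection{Two lemmas}

In the Gaussian arguments, $\|f\|$ denotes the norm of $L^2(Q^t)$. For a nonnegative $f\in L^2(Q^t)$ we write $F(\mu)=\E_{P_\mu^t}f$. By Cauchy--Schwarz, $F(\mu)\le\|f\|e^{t|\mu|^2/2}$.

\begin{lemma}[Smoothing]\label{lem:smooth}
Let $f\ge0$ with $0<\|f\|<\infty$. Let $s\ge0$, $T=2(1+s)t$, $W\sim\N(0,(\frac1t-\frac1T)I)$, and
\[
g(x)=\E f(x+W)^2/\|f\|^2 .
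\]
Then $\E_{Q^T}g=1$. For every $\mu$, with the norm taken under $P_\mu^T$,
\[
\|g\|_{-s}\ge F(\mu)^2/\|f\|^2.
\]
In particular, if $s>0$, the test that rejects when $g\ge1/\delta$ has level $\delta$, and its power at $\mu$ is at least $1-(\delta F(\mu)^2/\|f\|^2)^{-s}$.
\end{lemma}

\begin{proof}
If $X\sim Q^T$ then $X+W\sim Q^t$, so $\E_{Q^T}g=1$. Under $P_\mu^T$ write $X=\mu+Z/\sqrt T$. Then
\[
X+W=\mu+\big(rZ+\sqrt{1-r^2}Z'\big)/\sqrt t,\qquad r^2=\frac tT=\frac{1-1/2}{1+s},
\]
with $Z,Z'$ independent standard Gaussian vectors. Hence $\|f\|^2g(X)=U_rh(Z)$ for $h(z)=f(\mu+z/\sqrt t)^2$. Lemma~\ref{lem:rh}(a) with $p=1/2$ and $q=-s$ gives $\|U_rh\|_{-s}\ge\|h\|_{1/2}=F(\mu)^2$. The last claim is Markov's inequality, applied to $g$ under $Q^T$ and to $g^{-s}$ under $P_\mu^T$.
\end{proof}

The second lemma supplies $f$ for a given prior. For a weight $w\ge0$ in $L^1(\nu)$ let $f_w=L^t_{w\nu}$. Then
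\[
\|f_w\|^2=S_t(w\nu),\qquad F_w(\mu):=\E_{P^t_\mu}f_w=\int e^{t\ip{\mu}{\mu'}}w(\mu')\,\nu(d\mu').
\]

\begin{lemma}[Equilibrium weights]\label{lem:eq}
In each case below there is a weight $w$ with $\|f_w\|<\infty$ and the stated properties. Inequalities for $F_w$ hold $\nu$-almost everywhere.
\begin{enumerate}
\item[(i)] Given $\lambda>0$: $\|f_w\|^2\le\lambda$, $F_w\ge\lambda$ on $\{w<1\}$, and $\nu(w<1)\ge\varepsilon_t(\nu,\lambda)$.
\item[(ii)] Given $a\in(0,1)$: $w>0$, $\|f_w\|^2=\int w^a\,d\nu$, and $F_w\ge w^{a-1}$.
\item[(iii)] If $\int|\mu|^2d\nu<\infty$: $\log w\in L^1(\nu)$, $\|f_w\|=1$, and $F_w\ge1/w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G(x)$ be $\lambda\min\{x,1\}$, $x^a/a$ or $\log x$, respectively. We minimize the convex functional
\[
J(w)=\tfrac12\|f_w\|^2-\int G(w)\,d\nu .
\]
It is finite at $w(\mu)=e^{-t|\mu|^2/2}$, for which $\|f_w\|\le1$.

We have $\|f_w\|\ge\E_{Q^t}f_w=\int w\,d\nu$, and $G(x)/x\to0$ as $x\to\infty$. So $J$ is bounded below, and a minimizing sequence is bounded in $L^1(\nu)$. By Koml\'os's theorem \cite{komlos}, every $L^1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable limit. Call these means $w_n$ and their limit $w$. By convexity, $w_n$ is still a minimizing sequence.

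The kernel $e^{t\ip{\mu}{\mu'}}$ is positive, so Fatou's lemma gives $\|f_w\|^2\le\liminf\|f_{w_n}\|^2$. The positive parts of $G(w_n)$ are uniformly integrable, so $\int G(w)\,d\nu\ge\limsup\int G(w_n)\,d\nu$. Therefore $w$ minimizes $J$.

For a bounded Borel set $E$ and $\epsilon>0$, the inequality $J(w+\epsilon\mathbf 1_E)\ge J(w)$ reads
\[
\int_EF_w\,d\nu+\frac\epsilon2S_t(\nu|_E)\ge\int_E\frac{G(w+\epsilon)-G(w)}\epsilon\,d\nu .
\]
Let $\epsilon\downarrow0$ and use monotone convergence. Since $E$ is arbitrary, $F_w\ge G'_+(w)$ almost everywhere, where $G'_+$ is the right derivative. This gives the three bounds on $F_w$. It also gives $w>0$ in (ii), because $F_w$ is finite.

The function $c\mapsto J(cw)$ is minimized at $c=1$. Differentiating gives the values of $\|f_w\|^2$ in (ii) and (iii). In (i) we have $G(cw)\ge cG(w)$ for $c<1$, so
\[
\tfrac12(1-c^2)\|f_w\|^2\le(1-c)\int G(w)\,d\nu\le(1-c)\lambda.
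\]
Letting $c\uparrow1$ gives $\|f_w\|^2\le\lambda$. Finally, $E=\{w\ge1\}$ satisfies $S_t(\nu|_E)\le S_t(w\nu)\le\lambda$, so $\nu(w<1)\ge\varepsilon_t(\nu,\lambda)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\noindent\textbf{Part (a).}
Let $f$ be the element of least norm in the closed convex hull of $\{dP_\mu^t/dQ^t:\mu\in A\}$ in $L^2(Q^t)$. Then $f\ge0$ and $\|f\|^2=\Lambda_t(A)$. The optimality condition for a projection gives $F(\mu)\ge\|f\|^2$ for every $\mu\in A$. Thus $F(\mu)^2/\|f\|^2\ge\Lambda_t(A)$ on $A$, and Lemma~\ref{lem:smooth} applies.

If $A$ is compact, a minimizing distribution $\pi$ exists by weak compactness, and $f=L_\pi^t$. Integrating out $W$ gives
\[
\E f(x+W)^2=\iint e^{t\ip{\mu}{\mu'}}\exp\Big(t\ip{\mu+\mu'}{x}-\frac{t^2|\mu+\mu'|^2}{2T}\Big)\pi(d\mu)\pi(d\mu').
\]
So $g=L_{\bar\pi}^T$, and the test is Algorithm 1.

\medskip\noindent\textbf{Part (b).}
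We may assume $\delta\lambda\ge1$ and $\varepsilon_t(\nu,\lambda)>0$. Take $f=f_w$ from Lemma~\ref{lem:eq}(i). Then $F^2/\|f\|^2\ge\lambda$ on a set of $\nu$-measure at least $\varepsilon_t(\nu,\lambda)$. Integrate the power bound of Lemma~\ref{lem:smooth} over this set.

\medskip\noindent\textbf{Part (c), $\beta<1$.}
Put $s=1/\beta-1$, so that $T=2t/\beta$. Put $a=2s/(1+2s)$. Then
\[
1-a=\frac\beta{2-\beta},\qquad 2s(1-a)=a,\qquad \frac2a=2+\frac1s .
\]
Take $w$ from Lemma~\ref{lem:eq}(ii), and let $Z=\|f_w\|^2=\int w^a\,d\nu$. Use $\pi=w\nu/\int w\,d\nu$ in the definition of $\Psi_\beta$. The normalization cancels between the two terms, leaving
\[
\Psi_\beta(t,\nu)\le\log Z-\tfrac2a\log Z=-(1+\tfrac1s)\log Z .
\]
Let $g$ be the function of Lemma~\ref{lem:smooth} for $f=f_w$. Then
\[
\E_{P_\nu^T}\,g^{-s}\le Z^s\int F_w^{-2s}\,d\nu\le Z^s\int w^a\,d\nu=Z^{1+s}.
\]
Write $L=L_\nu^T$. Since $s\beta=1-\beta$, H\"older's inequality gives
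\[
\E_{Q^T}L^\beta=\E_{Q^T}\big[(Lg^{-s})^\beta g^{1-\beta}\big]\le\big(\E_{P_\nu^T}\,g^{-s}\big)^\beta\le Z .
\]
Hence $D_\beta(P_\nu^T\|Q^T)\ge-\frac1{1-\beta}\log Z=-(1+\frac1s)\log Z\ge\Psi_\beta(t,\nu)$.

\medskip\noindent\textbf{Part (c), $\beta=1$.}
Here $T=2t$, and we may assume $KL(P_\nu^T\|Q^T)<\infty$. We use the Donsker--Varadhan inequality $\E_P\log h\le KL(P\|Q)+\log\E_Qh$. With $h=e^{T|x|^2/4}$ it shows that $\nu$ has a finite second moment. Take $w$ from Lemma~\ref{lem:eq}(iii). The choice $\pi=w\nu/\int w\,d\nu$ gives $\Psi_1(t,\nu)\le-2\int\log w\,d\nu$.

Let $g$ be given by Lemma~\ref{lem:smooth} with $f=f_w$ and $s=0$. The choice $h=1+g$ shows that $\E_{P_\nu^T}\log^+g<\infty$, so Fubini's theorem applies to $\log g$. The choice $h=g$ now gives
\[
KL(P_\nu^T\|Q^T)\ge\int\E_{P_\mu^T}\log g\ \nu(d\mu)\ge2\int\log F_w\,d\nu\ge-2\int\log w\,d\nu\ge\Psi_1(t,\nu).
\]
\qed

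\subsection{Proof of Corollary~\ref{cor:threshold}}

Jensen's inequality gives $S_{ct}(\pi)\ge S_t(\pi)^c$ for $c\ge1$. So $\Lambda_{ct}\ge\Lambda_t^c$, and since $\Lambda_t\ge1$, the function $\Lambda_t$ is nondecreasing in $t$. Letting $t$ approach $t_\delta$ from below and from above yields
\begin{align}\label{eq:growth}
\Lambda_{ct_\delta}\le\delta^{-c}\quad(0<c<1),\qquad\qquad\Lambda_{ct_\delta}\ge\delta^{-c}\quad(c>1).
\end{align}
Apply Theorem~\ref{thm:lower}(a) with $t=(1-\eta)t_\delta$, and Theorem~\ref{thm:main}(a) with $t=(1+\eta)t_\delta$ and $s=\eta$. \qed

\subsection{Proof of Corollary~\ref{cor:contig}}

Contiguity at depth $t_n$ is equivalent to $\lim_{\delta\to0}\limsup_n\pow_\delta(t_n,\nu_n)=0$. The first claim thus follows from Theorem~\ref{thm:lower}(b). For the second, apply Theorem~\ref{thm:main}(b) with $s=\eta/2$ and $\lambda=2^{1/s}/\delta$. It gives
\[
\varepsilon_{t_n}(\nu_n,\lambda)\le2\,\pow_\delta((2+\eta)t_n,\nu_n),
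\]
and the upper limit of the right side is as small as we like when $\delta$ is small.

For sharpness, let $\nu_n$ be uniform on the standard basis of $\R^n$. The diagonal terms give $S_t(\nu_n|_E)\ge\nu_n(E)e^t/n$. So the method can succeed only if $t_n\le\log n+O(1)$.

At depth $T=c\log n$ with $c<2$, the likelihood ratio $L$ under the null is the average of $n$ independent copies of $e^{\sqrt TZ-T/2}$, where $Z\sim\N(0,1)$. For independent centered variables and $1\le p\le2$ we have $\E|\sum Y_i|^p\le2\sum\E|Y_i|^p$ \cite{vbe}. Hence
\[
\E_{Q^T}|L-1|^p\le2n^{1-p}\big(1+n^{cp(p-1)/2}\big)\to0\qquad\text{for }1<p<\min\{2,2/c\}.
\]
The mixtures are therefore contiguous at depth $c\log n$ for every $c<2$. This rules out every constant below $2$. \qed

\subsection{Proof of Corollary~\ref{cor:sym}}

For $f=L_\nu^t$, the function $F$ is constant on $A$, and its value is $\int F\,d\nu=S_t(\nu)$. For any distribution $\pi$ on $A$ we get
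\[
S_t(\nu)=\E_{Q^t}[L_\nu^tL_\pi^t]\le\sqrt{S_t(\nu)S_t(\pi)}.
\]
Approximating $\nu$ weakly by finitely supported distributions on $A$ then shows $\Lambda_t(A)=S_t(\nu)$. The left inequality is Theorem~\ref{thm:lower}(c) with $\pi=\nu$. For the right one, Lemma~\ref{lem:smooth} with $s=0$ gives $\E_{P_\mu^{2t}}\log g\ge\log S_t(\nu)$ on $A$. Apply the Donsker--Varadhan inequality as above. \qed

\subsection{Proof of Corollary~\ref{cor:known}}

Each error probability of the likelihood ratio test between $P$ and $Q$ is at most $\int\sqrt{pq}=e^{-D_{1/2}(P\|Q)/2}$. By additivity and Theorem~\ref{thm:main}(c) with $\beta=1/2$, the divergence here is at least $N\psi(m)$. \qed

\subsection{Proof of Theorem~\ref{thm:unknown}}

We first show that if every translate of a mixture is easy to detect, then its symmetrization can be detected too.

\begin{lemma}\label{lem:sym}
Let $\xi,\xi'$ be independent with law $\rho$ on $\R^D$, and let $\rho^\circ$ be the law of $\xi-\xi'$. Suppose $TV(P_\rho^t,P_c^t)\ge1-10^{-4}$ for every $c\in\R^D$. Then $TV(P_{\rho^\circ}^{C_0t},Q^{C_0t})\ge1/7$, where $C_0=600^2$.
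\end{lemma}

\begin{proof}
Let $\gamma=1/(100\sqrt t)$, and let $\med(u)$ be the smallest median of $\ip u\xi$. The function $\med$ is positively homogeneous and bounded on the unit sphere.

\medskip\noindent\textbf{Step 1: A direction with large spread.}
Suppose some unit vector $u$ has $\P(|\ip u\xi-\med(u)|>\gamma)\ge1/3$. The variable $\ip u{\xi'}$ lies weakly on either given side of the median with probability at least $1/2$. So $\P(|\ip u{\xi-\xi'}|>\gamma)\ge1/6$. At depth $C_0t$, the noise in direction $u$ has standard deviation $\gamma/6$. The event $|\ip uX|>\gamma/2$ thus has null probability at most $0.003$, and alternative probability at least $0.997/6$. The difference exceeds $1/7$.

Assume from now on that there is no such $u$. For unit vectors $u_1,u_2$, a union bound gives a value of $\xi$ with $|\ip u\xi-\med(u)|\le\gamma|u|$ for all three $u\in\{u_1,u_2,u_1+u_2\}$. Therefore
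\begin{align}\label{eq:quasi}
\med(u_1)+\med(u_2)\le\med(u_1+u_2)+4\gamma .
\end{align}

\noindent\textbf{Step 2: A center for $\rho$.}
The function $R(c)=\sup_{|u|=1}(\med(u)-\ip uc)$ is continuous and tends to infinity with $|c|$. Translate $\rho$ so that it is minimized at $0$, and write $R=R(0)$. This changes neither $\rho^\circ$, the hypothesis, nor \eqref{eq:quasi}. We claim that $R\le7\gamma$, and may assume $R>0$.

Fix $\epsilon>0$. Let $U$ be the set of unit vectors with $\med(u)\ge R-\epsilon$, and pick $u_1\in U$. If $\ip u{u_1}>\epsilon$ for all $u\in U$, then
\[
R(\epsilon u_1/2)\le\max\{R-\epsilon^2/2,\ R-\epsilon/2\}<R,
\]
which contradicts minimality. So some $u_2\in U$ has $\ip{u_1}{u_2}\le\epsilon$. By \eqref{eq:quasi}, $2(R-\epsilon)\le R\sqrt{2+2\epsilon}+4\gamma$. Letting $\epsilon\to0$ proves the claim. Consequently,
\begin{align}\label{eq:center}
\P(\ip u{\xi'}\le7\gamma)\ge1/2\qquad\text{for every unit vector }u.
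\end{align}

\noindent\textbf{Step 3: The test.}
The hypothesis at $c=0$ gives $\pow_\delta(t,\rho)\ge1-10^{-4}$ for $\delta=10^{-4}$. By Theorem~\ref{thm:lower}(b), $\varepsilon_t(\rho,400)\ge3/4$. Lemma~\ref{lem:eq}(i) then gives $f=f_w$ with $\|f\|^2\le400$ and $\P(F(\xi)\ge400)\ge3/4$.

The function $F$ is finite and convex, being a mixture of exponentials. So for each $\xi$ there is a unit vector $u$ such that $F\ge F(\xi)$ on the halfspace $\{x:\ip u{x-\xi}\ge0\}$. By \eqref{eq:center}, the point $\xi-\xi'+7\gamma u$ lies in this halfspace with conditional probability at least $1/2$. Hence, with probability at least $3/8$, the vector $\xi-\xi'$ is within $7\gamma$ of a point where $F^2/\|f\|^2\ge400$.

Use the test of Lemma~\ref{lem:smooth} at depth $4t$, with $s=1$ and $\delta=0.05$. It has power at least $0.95$ at all such points. Moving the mean by $7\gamma$ changes the law of the observation by at most $\frac12\sqrt{4t}\cdot7\gamma=0.07$ in total variation. Thus
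\[
TV(P_{\rho^\circ}^{4t},Q^{4t})\ge\tfrac38(0.95-0.07)-0.05>\tfrac17 .
\]
The distance at depth $C_0t$ is at least as large.
\end{proof}

To prove the theorem, assume $\psi_*(m)>0$. Set $t=4m$, $n=\lceil20/\psi_*(m)\rceil$ and $\rho=\nu^{\otimes n}$. For any $c=(c_1,\dots,c_n)\in\R^{nd}$, Theorem~\ref{thm:main}(c) gives
\[
D_{1/2}(P_\rho^t\|P_c^t)\ge\sum_{i\le n}\Psi_{1/2}(m,\nu-c_i)\ge20 .
\]
So $TV(P_\rho^t,P_c^t)\ge1-e^{-10}$, and Lemma~\ref{lem:sym} applies. Fix an event $\mathcal E\subseteq\R^{nd}$ with $P_{\rho^\circ}^{C_0t}(\mathcal E)\ge Q^{C_0t}(\mathcal E)+1/7$.

A \emph{batch} consists of $2n$ distributions, each sampled $m'=4C_0t$ times. Let $\bar X_i$ be their sample averages, and let $Y=(\bar X_i-\bar X_{n+i})_{i\le n}$. Then $Y$ equals $(\xi_i-\xi_{n+i})_{i\le n}$ plus Gaussian noise of variance $2\sigma^2/m'$ per coordinate, whatever the value of $\theta$.

The pooled within-distribution sample variance is independent of $Y$. It has the law of $\sigma^2\chi^2_k/k$ with $k=2nd(m'-1)$. Let $\hat\sigma^2$ be its minimum with $1$. Add to each coordinate of $Y$ a fresh Gaussian of variance $2(2-\hat\sigma^2)/m'$. Given $\hat\sigma$, the total noise variance is $(1+\zeta)/(C_0t)$, where
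\[
\zeta=(\sigma^2-\hat\sigma^2)/2,\qquad|\zeta|\le1/2,\qquad\E\zeta^2\le1/(2k).
\]
The KL divergence of this noise from the noise with $\zeta=0$ is $\frac{nd}2(\zeta-\log(1+\zeta))\le nd\,\zeta^2/2$. By Pinsker's inequality, the law of the resulting vector is within $\frac12\sqrt{nd/(2k)}\le0.01$ in total variation of $Q^{C_0t}$ under $\Hyp_0$, and of $P_{\rho^\circ}^{C_0t}$ under $\Hyp_1$.

Run independent batches, and reject if the fraction that land in $\mathcal E$ exceeds $Q^{C_0t}(\mathcal E)+1/14$. By Hoeffding's inequality, $O(\log(1/\delta))$ batches give error $\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:total}}

Corollary~\ref{cor:lower} with $\delta=1/8$, together with $N\ge1$, gives the lower bounds. Corollary~\ref{cor:known} and Theorem~\ref{thm:unknown}, applied at the minimizing $m$, give the upper bounds. \qed

\subsection{Proof of Theorem~\ref{thm:coins}}

Define
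\[
K_i(\omega,\omega')=\sum_x\frac{(p_{\omega,i}(x)-q_i(x))(p_{\omega',i}(x)-q_i(x))}{q_i(x)} .
\]
Each $K_i$ is a positive semidefinite kernel with values in $[-1,B-1]$, and $\sum_iK_i=\ip{\mu_\omega}{\mu_{\omega'}}$. With $m$ samples per source, the likelihood ratio of a prior $\pi$ has second moment $\E_{\pi\otimes\pi}\prod_i(1+K_i)^m\le S_m(\pi)$. The first claim follows by Cauchy--Schwarz, as in Theorem~\ref{thm:lower}(a). We turn to the converse.

\medskip\noindent\textbf{Step 1: A diluted problem.}
Let $\kappa=1/(8B)$ and $n=\lceil t/\kappa^2\rceil$. Set $p'_{\omega,i}=\kappa p_{\omega,i}+(1-\kappa)q_i$, so that $p'_{\omega,i}\le\frac98q_i$. Let $P'_\omega$ be the law of $2n$ independent samples from each $p'_{\omega,i}$, and let $Q'$ be the corresponding null law.

Put $y_i=\kappa^2K_i\in[-1,1]$. Products of positive semidefinite kernels are positive semidefinite. So every monomial in $y_1,\dots,y_d$ has nonnegative mean under $\pi\otimes\pi$, for any finitely supported $\pi$. The polynomial $(1+y)^2$ dominates $1+y+y^2$ coefficient by coefficient, and $1+y+y^2\ge e^y$ on $[-1,1]$. The second moment in the diluted problem therefore satisfies
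\[
\E\prod_i(1+y_i)^{2n}\ \ge\ \E\prod_i(1+y_i+y_i^2)^n\ \ge\ S_{n\kappa^2}(\pi)\ \ge\ \Lambda_t(A).
\]
Let $f\ge0$ be the element of least norm in the closed convex hull of $\{dP'_\omega/dQ'\}$ in $L^2(Q')$. With $\|\cdot\|$ now denoting this norm, we have $\E_{P'_\omega}f\ge\|f\|^2\ge\Lambda_t(A)$ for all $\omega$.

\medskip\noindent\textbf{Step 2: The statistic.}
Give each source $2n$ slots. Independently, fill each slot with a fresh sample with probability $1/B$, and leave it blank otherwise. Call the resulting array $X$.

Let $M$ be the channel that acts on the slots of source $i$ independently as follows. A blank is replaced by a draw from $q_i$. A sample is kept with probability $1/8$, and is otherwise replaced by a draw from $q_i$. The output has law $Q'$ under the null and $P'_\omega$ under $\omega$. Let
\[
g(X)=(Mf^2)(X)/\|f\|^2,
\]
where $Mf^2$ is the conditional mean of $f^2$ at the output. This statistic does not depend on $\omega$, and its null mean is $1$.

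\medskip\noindent\textbf{Step 3: Its lower tail.}
Fix $\omega$. On one slot, the channel satisfies $M(x,\cdot)\ge\frac78q_i\ge\frac34p'_{\omega,i}$ for every input $x$. So it equals $\frac34p'_{\omega,i}+\frac14M'(x,\cdot)$ for a Markov kernel $M'$. Since $M$ maps the law of the slot to $p'_{\omega,i}$, so does $M'$.

On the whole array this gives $Mf^2=M'(V_{1/4}f^2)$, where $V_{1/4}$ resamples coordinates according to $P'_\omega$. By Jensen's inequality and Lemma~\ref{lem:rh}(b) with $p=1/2$ and $q=-1$,
\[
\E_\omega\,(Mf^2)^{-1}\le\E_{P'_\omega}(V_{1/4}f^2)^{-1}\le(\E_{P'_\omega}f)^{-2}\le\|f\|^{-4}.
\]
Hence $\E_\omega\,g^{-1}\le1/\Lambda_t(A)$. Reject when $g\ge1/\delta$, and apply Markov's inequality under each hypothesis. \qed

\subsection{Proof of Corollary~\ref{cor:univ}}

A test with error $1/3$ forces $TV\ge1/3$ between the null and every mixture of alternatives. Since $\chi^2\ge4\,TV^2$, this gives $\Lambda_{m_*}(A)\ge13/9>\sqrt2$ in both models. By \eqref{eq:growth}, $m_*\ge t_*/2$. (If $t_*=\infty$, the inequality $\Lambda_{ct}\ge\Lambda_t^c$ forces $\Lambda_t\equiv1$, and no test exists.)

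By \eqref{eq:growth} again, $\Lambda_{4t_*}\ge16$. The first two upper bounds follow from Theorem~\ref{thm:main}(a) with $s=1$ and from Theorem~\ref{thm:coins}, taking $t=4t_*$ and $\delta=1/4$.

For $d=1$, take $t=8t_*$ and $\delta=1/16$ in Theorem~\ref{thm:coins}, so that the test has error $1/16$. Modify it to accept $\Hyp_0$ without sampling whenever the binomial count exceeds four times its mean. The error is then at most $1/16+1/4<1/3$, and at most $8\lceil512B^2t_*\rceil/B$ samples are used. This is $O(Bt_*)$, because $K_1\le B$ implies $t_*\ge(\log2)/B$.

Finally, let $B\ge2$ and $k\ge2$, and consider one coin with bias $1/(Bk)$ under the null and $1/k$ under the alternative. Here $K_1\ge B/(4k)$, so $t_*\le4k/B$. The total variation distance after $m$ flips is at most $m/k$. Therefore $m_*\ge k/3\ge Bt_*/12$. \qed

\end{document}
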